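\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Chain majorization for exponentiated Gumbel type-II components]{A short proof of the chain majorization theorem for highest and lowest order statistics with exponentiated Gumbel type-II components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent exponentiated Gumbel type-II lifetimes with a common inner shape parameter, whose outer shape and scale parameters are oppositely ordered. Biswas and Gupta showed that a chain of $T$-transforms of the parameter matrix makes the lowest order statistic stochastically larger, provided the intermediate matrices stay oppositely ordered. If all outer shape parameters are at least one, it also makes the highest order statistic stochastically smaller. We give one short proof of both statements, for any number of components, from Jensen's inequality in one variable and an elementary integral. The proof needs no condition on intermediate matrices, and the chain may be replaced by any doubly stochastic matrix.
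\end{abstract}

\maketitle

\section{Introduction}

A series system stops at the first failure of a component, and a parallel system at the last. For component lifetimes $X_1,\dots,X_n$, the two system lifetimes are the lowest and highest order statistics, $X_{1:n}=\min_i X_i$ and $X_{n:n}=\max_i X_i$. A basic question of reliability theory is how these lifetimes respond when the components are made more alike. Majorization gives the question a precise form.

Our components follow the exponentiated Gumbel type-II law of Okorie et al.\ \cite{OAO}. We write $X\sim EG_2(\theta,\phi,\alpha)$ when
\begin{equation}\label{eq:law}
P(X>x)=\bigl(1-e^{-\theta x^{-\phi}}\bigr)^{\alpha},\qquad x>0.
\end{equation}
The positive parameters $\theta$, $\phi$ and $\alpha$ are called the scale, the inner shape and the outer shape. The variable $X^{-\phi}$ has the generalized exponential distribution function $(1-e^{-\theta y})^\alpha$. For common $\phi$, stochastic comparisons therefore pass between the two models, with series and parallel systems exchanged.

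Balakrishnan et al.\ \cite{BHM} compared generalized exponential systems under chain majorization of their parameter matrices. For parallel systems, other majorization orders were used by Kundu et al.\ \cite{KCNH} in the same model, and by Haidari et al.\ \cite{HPB} for exponentiated generalized gamma components. Those results correspond to the lowest order statistic here. Comparisons in which one parameter vector varies are also available for exponentiated scale models (see \cite{BTDB}) and exponentiated Chen models (see \cite{DG}).

The $EG_2$ model was treated by Biswas and Gupta \cite{B}. Their paper contains several comparisons. We take as its main theorem the one in which scale and outer shape vary together, namely \cite[Theorem 3.11]{B} with its special cases, Theorems 3.8--3.10. It starts from a common inner shape and a matrix with oppositely ordered rows $(\alpha_i)$ and $(\theta_i)$, and applies a chain of $T$-transforms whose intermediate matrices are also oppositely ordered. The conclusion is that $X_{1:n}$ increases stochastically and, if all $\alpha_i\ge1$, that $X_{n:n}$ decreases stochastically. The proof in \cite{B} checks a differential criterion for chain majorization from \cite{MOA} when $n=2$, separately for the two systems. It quotes two monotonicity lemmas from \cite{BHM}, then passes to $n$ components and iterates along the chain.

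We show instead that, for a single component, both $-\log P(X>x)$ and $-\log P(X\le x)$ satisfy Jensen's inequality on oppositely ordered pairs $(\alpha_j,\theta_j)$, the second one for $\alpha_j\ge 1$. Adding $n$ such inequalities proves the theorem. A Jensen inequality of this kind is due to Brunk \cite{Br}, and it is closely related to the inequality of Fan and Lorentz \cite{FL}. Our contribution is to reduce the theorem to it and to read its hypotheses off one formula. We prove the case of Brunk's inequality that we need.

Section \ref{sec2} contains the definitions and two lemmas. Subsection \ref{sec31} briefly recovers the three vector majorization theorems of \cite{B}, adding a hypothesis that is missing from one of them. Subsection \ref{sec32} proves the main theorem, and Section \ref{sec4} concludes. \emph{The complete proof of the main theorem consists of Lemma \ref{lem:jensen}, Lemma \ref{lem:UV} and the summation in Theorem \ref{thm:main}.}

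\section{Preliminaries}\label{sec2}

The words increasing and decreasing are meant in the weak sense. For a positive random variable $X$ with a density, $F_X$ denotes the distribution function, $\overline F_X=1-F_X$ the reliability function, and $\tilde r_X=(\log F_X)'$ the reversed failure rate.

\begin{definition}
We write $X\le_{st}Y$ (usual stochastic order) if $\overline F_X\le\overline F_Y$, and $X\le_{rf}Y$ (reversed failure rate order) if $\tilde r_X\le\tilde r_Y$.
\end{definition}

A square matrix is \emph{doubly stochastic} if its entries are non-negative and every row and column sums to one. A \emph{$T$-transform} is a matrix $T_w=wI+(1-w)\Pi$, where $0\le w\le1$ and $\Pi$ is the permutation matrix of a transposition.

\begin{definition}
Let $A$ and $B$ be $2\times n$ matrices. We say that $A$ \emph{majorizes} $B$, written $A>B$, if $B=AP$ with $P$ doubly stochastic. We say that $A$ \emph{chain majorizes} $B$, written $A\gg B$, if $B=AP$ with $P$ a finite product of $T$-transforms.
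\end{definition}

Following \cite{B}, let
\[
\mathcal S_n=\left\{\begin{bmatrix}a_1&\cdots&a_n\\ s_1&\cdots&s_n\end{bmatrix}:\ a_j,s_j>0,\ \ (a_j-a_k)(s_j-s_k)\le0\ \text{ for all } j,k\right\},
\]
and let $\mathcal T_n$ be the subset on which all $a_j\ge1$.

The first lemma is, after a change of sign in one variable, a case of Brunk's inequality \cite{Br}. We prove it by the symmetrization familiar from Chebyshev's sum inequality (see \cite{HLP}).

\begin{lemma}\label{lem:jensen}
Let $J\subset(0,\infty)$ be an interval, and let $h(a,s)$ be a smooth function on $J\times(0,\infty)$ such that
\begin{equation}\label{eq:H}
h\text{ is convex in }a,\qquad \partial_sh\text{ is decreasing in $a$ and increasing in $s$}.
\end{equation}
Let $(a_j,s_j)$, with $a_j\in J$, be the columns of a matrix in $\mathcal S_n$. Then, for all weights $p_j\ge0$ with sum one,
\[
h\Bigl(\sum_jp_ja_j,\ \sum_jp_js_j\Bigr)\le\sum_jp_j\,h(a_j,s_j).
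\]
\end{lemma}

\begin{proof}
Put $h_{jk}=h(a_j,s_k)$. If $s_j>s_k$, then $a_j\le a_k$, and so
\[
h_{jj}+h_{kk}-h_{jk}-h_{kj}=\int_{s_k}^{s_j}\bigl[\partial_sh(a_j,s)-\partial_sh(a_k,s)\bigr]\,ds\ge0 .
\]
The left side is symmetric in $j,k$ and vanishes when $s_j=s_k$, so it is always non-negative. Since $h$ is convex in each variable, Jensen's inequality applied to each in turn gives
\[
h\Bigl(\sum_jp_ja_j,\sum_kp_ks_k\Bigr)\le\sum_{j,k}p_jp_kh_{jk}
\le\sum_{j,k}p_jp_k\frac{h_{jj}+h_{kk}}2=\sum_jp_jh_{jj},
\]
where the second step pairs the terms $(j,k)$ and $(k,j)$.
\end{proof}

For $a,s>0$ put
\[
L(s)=-\log(1-e^{-s}),\qquad U(a,s)=aL(s),\qquad V(a,s)=L\bigl(aL(s)\bigr).
\]
Thus $e^{-U}=(1-e^{-s})^a$ and $e^{-V}=1-e^{-U}$. By \eqref{eq:law}, independent $X_i\sim EG_2(\theta_i,\phi_i,\alpha_i)$ satisfy
\begin{equation}\label{eq:sums}
\begin{aligned}
-\log\overline F_{X_{1:n}}(x)&=\sum_iU(\alpha_i,\theta_ix^{-\phi_i}),\\
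-\log F_{X_{n:n}}(x)&=\sum_iV(\alpha_i,\theta_ix^{-\phi_i}).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:UV}
Condition \eqref{eq:H} holds for $U$ with $J=(0,\infty)$, and for $V$ with $J=[1,\infty)$.
\end{lemma}

\begin{proof}
The function $\rho=-L'(s)=1/(e^s-1)$ is positive and decreasing in $s$. Hence $L$ is convex, and $U$ and $V$ are convex in $a$. Since $e^{L(s)}=1+\rho$,
\begin{equation}\label{eq:key}
\partial_sU=-a\rho,\qquad
\partial_sV=\frac{a\rho}{(1+\rho)^a-1}=\left(\int_0^1(1+v\rho)^{a-1}\,dv\right)^{-1}.
\end{equation}
The product $a\rho$ increases in both $a$ and $\rho$, and for $a\ge1$ so does the integrand. Therefore both derivatives decrease in $a$ and increase in $s$ on the stated ranges.
\end{proof}

\begin{remark}
The monotonicity of $\partial_sV$ is known. With $u=1-e^{-s}$, this derivative is the function $\gamma(a,u)$ of \cite[Lemma 2.2]{B}, which comes from \cite{BHM}. In \cite[Lemma 2]{DG} its monotonicity in $u$ is obtained by three successive differentiations. The integral in \eqref{eq:key} shows the monotonicity in both variables without any further differentiation.
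\end{remark}

\section{Main results and discussion}

Throughout this section, each of the samples $X_1,\dots,X_n$ and $X_1^*,\dots,X_n^*$ consists of independent random variables.

\subsection{Results based on vector majorization}\label{sec31}

When only one parameter vector changes, the comparison of two systems can be read from \eqref{eq:sums} by standard arguments. We record this for \cite[Theorems 3.1, 3.2 and 3.7]{B}. Nothing here is used in Subsection \ref{sec32}.

By Rado's theorem (see \cite{MOA}), a vector $\mathbf y$ majorizes $\mathbf z$, written $\mathbf y\succeq^m\mathbf z$, exactly when $\mathbf z$ is a convex combination of the permutations of $\mathbf y$. In that case $\sum_i\psi(z_i)\le\sum_i\psi(y_i)$ for every convex $\psi$.

\begin{theorem}\label{thm:vector}
\leavevmode
\begin{enumerate}
\item Let $X_i\sim EG_2(\theta_i,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta_i,\phi,\alpha_i^*)$, and suppose that $(\alpha_i-\alpha_j)(\theta_i-\theta_j)\le0$ for all $i,j$. If $\boldsymbol\alpha\succeq^m\boldsymbol\alpha^*$, then $X_{1:n}\le_{st}X^*_{1:n}$.
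\item Let $X_i\sim EG_2(\theta,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta,\phi,\alpha_i^*)$. If $\boldsymbol\alpha\succeq^m\boldsymbol\alpha^*$, then $X_{n:n}\ge_{rf}X^*_{n:n}$.
\item Let $X_i\sim EG_2(\theta,\phi_i,\alpha)$ and $X_i^*\sim EG_2(\theta,\phi_i^*,\alpha)$. If $\boldsymbol\phi\succeq^m\boldsymbol\phi^*$, then $X_{1:n}\le_{st}X^*_{1:n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x>0$, and let $q(y)=y/(e^y-1)$ for $y>0$.

(1) The numbers $\ell_i=L(\theta_ix^{-\phi})$ are ordered in the same way as the $\alpha_i$. By the rearrangement inequality, $\sum_i\alpha_{\pi(i)}\ell_i\le\sum_i\alpha_i\ell_i$ for every permutation $\pi$. Averaging gives $\sum_i\alpha_i^*\ell_i\le\sum_i\alpha_i\ell_i$, which is the claim by \eqref{eq:sums}.

(2) With $s=\theta x^{-\phi}$, equations \eqref{eq:sums} and \eqref{eq:key} give
\[
\tilde r_{X_{n:n}}(x)=\frac{\phi s\rho}{xL(s)}\sum_iq\bigl(\alpha_iL(s)\bigr).
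\]
It suffices that $q$ be convex. This holds because $q(2z)=z\coth z-z$ has second derivative $2(z\coth z-1)/\sinh^2z\ge0$.

(3) The function $q$ decreases, since $1/q(y)=\int_0^1e^{vy}\,dv$. Hence $y\mapsto L(e^y)$, whose derivative is $-q(e^y)$, is convex. So $U(\alpha,\theta x^{-\phi})=\alpha L(e^{\log\theta-\phi\log x})$ is convex in $\phi$, and \eqref{eq:sums} gives the claim.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 3.1]{B} asks only that $\theta_1\le\dots\le\theta_n$, although its proof uses opposite ordering. That hypothesis cannot be dropped from (1). For $\boldsymbol\theta=(1,2)$, $\boldsymbol\alpha=(1,3)$ and $\boldsymbol\alpha^*=(2,2)$, we have $\overline F_{X_{1:2}}(x)/\overline F_{X^*_{1:2}}(x)=1+e^{-x^{-\phi}}>1$.
\end{remark}

\subsection{Results based on multivariate chain majorization}\label{sec32}

Now the scale and the outer shape vary together. The next theorem says that averaging oppositely ordered parameters improves a series system and, when the outer shapes are at least one, weakens a parallel system.

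\begin{theorem}\label{thm:main}
Let $X_i\sim EG_2(\theta_i,\phi,\alpha_i)$ and $X_i^*\sim EG_2(\theta_i^*,\phi,\alpha_i^*)$, $i=1,\dots,n$, be two samples of independent random variables. Put
\[
A=\begin{bmatrix}\alpha_1&\cdots&\alpha_n\\ \theta_1&\cdots&\theta_n\end{bmatrix},\qquad
A^*=\begin{bmatrix}\alpha_1^*&\cdots&\alpha_n^*\\ \theta_1^*&\cdots&\theta_n^*\end{bmatrix},
\]
and suppose that $A>A^*$.
\begin{enumerate}
\item If $A\in\mathcal T_n$, then $X_{n:n}\ge_{st}X^*_{n:n}$.
\item If $A\in\mathcal S_n$, then $X_{1:n}\le_{st}X^*_{1:n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A^*=AP$ with $P=(p_{ji})$ doubly stochastic. Fix $x>0$ and put $t=x^{-\phi}$. Take $h=V$ in case (1) and $h=U$ in case (2). By Lemma \ref{lem:UV}, we may apply Lemma \ref{lem:jensen} to the pairs $(\alpha_j,t\theta_j)$, with the $i$th column of $P$ as weights. Summing over $i$ gives
\[
\sum_ih(\alpha_i^*,t\theta_i^*)\le\sum_i\sum_jp_{ji}\,h(\alpha_j,t\theta_j)=\sum_jh(\alpha_j,t\theta_j).
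\]
By \eqref{eq:sums}, this reads $F_{X^*_{n:n}}(x)\ge F_{X_{n:n}}(x)$ in case (1), and $\overline F_{X^*_{1:n}}(x)\ge\overline F_{X_{1:n}}(x)$ in case (2).
\end{proof}

Summing Jensen's inequality over a doubly stochastic matrix is the classical argument for sums of convex functions (see \cite{HLP,MOA}). Lemma \ref{lem:jensen} lets us use it without joint convexity.

\begin{corollary}\label{cor:chain}
Both conclusions of Theorem \ref{thm:main} hold when $A>A^*$ is replaced by $A^*=AT_{w_1}\cdots T_{w_k}$, for arbitrary $T$-transforms $T_{w_1},\dots,T_{w_k}$.
\end{corollary}

\begin{proof}
A product of $T$-transforms is doubly stochastic.
\end{proof}

Corollary \ref{cor:chain} contains all the chain majorization results of \cite{B}. Theorems 3.8 and 3.9 there are the case $n=2$. Theorem 3.10 and Corollary 4 there are the case in which all the transforms act on one pair of columns. Theorem 3.11 there is the general case under the additional assumption that $AT_{w_1}\cdots T_{w_i}$ lies in $\mathcal T_n$, respectively $\mathcal S_n$, for every $i<k$.

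The first example below gives a comparison that no chain of $T$-transforms reaches. The second shows that the bound $\alpha_i\ge1$ in Theorem \ref{thm:main}(1) cannot be lowered.

\begin{example}
Let
\[
A=\begin{bmatrix}2&4&8\\6&4&2\end{bmatrix}\in\mathcal T_3,\qquad
P=\frac12\begin{bmatrix}0&1&1\\1&0&1\\1&1&0\end{bmatrix},\qquad
A^*=AP=\begin{bmatrix}6&5&3\\3&4&5\end{bmatrix}.
\]
Theorem \ref{thm:main} gives $X_{3:3}\ge_{st}X^*_{3:3}$ and $X_{1:3}\le_{st}X^*_{1:3}$. The columns of $A$ are not collinear, so $P$ is the only doubly stochastic matrix with $A^*=AP$. It is a standard example of one that is not a product of $T$-transforms (see \cite{MOA}). Indeed, if such a product is not a permutation matrix, its last factor with $0<w<1$ leaves two columns with the same zero pattern, and later factors only permute the columns. Hence $A\gg A^*$ fails.
\end{example}

\begin{example}
Let $0<a<1$. The integral in \eqref{eq:key} now decreases strictly in $\rho$, so $V(a,\cdot)$ is strictly concave. Take $n=2$, $\alpha_1=\alpha_2=a$, $\theta_1\ne\theta_2$ and $A^*=AT_{1/2}$. Then $A\in\mathcal S_2$, but \eqref{eq:sums} gives $F_{X^*_{2:2}}(x)<F_{X_{2:2}}(x)$ for all $x>0$. This reversal is known for generalized exponential components (see \cite[Corollary 3.10]{BTDB}).
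\end{example}

\section{Discussion and Conclusion}\label{sec4}

For independent $EG_2$ components with a common inner shape, the chain majorization theorem is a sum of $n$ Jensen inequalities. Opposite ordering is used only to fix the sign of the integral in Lemma \ref{lem:jensen}. The bound $\alpha_i\ge1$ is used only to fix the sign of the exponent in \eqref{eq:key}.

Compared with the proof in \cite{B}, the argument does without the differential criterion \cite[Theorem 2.2]{B}, the analysis of the derivative in $\alpha$ \cite[Lemma 2.1]{B}, the reduction to two components and the iteration along the chain. The remaining analytic input, \cite[Lemma 2.2]{B}, is replaced by formula \eqref{eq:key}. Since no chain is followed, only the initial matrix has to lie in $\mathcal S_n$ or $\mathcal T_n$. The same proof applies to any two-parameter family of independent lifetimes for which $-\log\overline F$ (for series systems) or $-\log F$ (for parallel systems) satisfies \eqref{eq:H} as a function of the parameters.

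\end{document}
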